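# Limits of Entry-Specific Matrix Estimation through the Lens of Point–Line Incidences

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xi and Yu use network flows to bound the error of estimating one entry of a partially observed matrix. They treat additive and rank-1 matrices separately, and propose general low-rank models as the next step. We show that this kind of description already fails for the union of their two models. If the matrix is known only to be additive or rank-1, with bounded and well-separated factors, then the minimax error of an entry is NP-hard to approximate from the pattern within any polynomial factor. The same holds for nondegenerate matrices of every fixed rank $r\ge2$. For the union at unit noise, it is NP-hard even to tell the smallest possible order of error from the largest. We also give two unconditional results. As the noise level $\sigma$ tends to zero, the minimax rates that occur are exactly $\sigma^{2\alpha}$ with $\alpha\in[0,1]$ rational. For staggered exposure with $N$ units in $G$ groups, either model alone permits consistent estimation when $G=o(N^{2/3})$, whereas their union permits it if and only if $G=o(N^{3/8})$.

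## 1 Introduction

Matrix completion is usually analyzed under random sampling, with the error averaged over the matrix. In panel data, however, the application dictates the pattern, and a decision may depend on a single entry. We therefore fix a pattern $\Omega\subseteq[n]\times[m]$ and observe
$$Y_{kl}=M_{kl}+\sigma Z_{kl},\qquad (k,l)\in\Omega,$$
where the $Z_{kl}$ are independent standard Gaussians and $\sigma$ is known. For a target $(i,j)$ and a class $\mathcal M$ of matrices, the entry-specific minimax error is
$$\operatorname{Err}(\mathcal M)=\inf_{\hat M}\sup_{M\in\mathcal M}\mathbb E(\hat M_{ij}-M_{ij})^2 .$$

Chen, Xi and Yu [1] ask how this quantity depends on $\Omega$, which they view as a bipartite graph on the rows and columns. For additive matrices they show that its order is $\sigma^2$ times the effective resistance between row $i$ and column $j$. For rank-1 matrices they give bounds in terms of the minimum cut and the lengths of disjoint paths. We study how far such results can extend.

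> **Extending the flow description.** Is there an efficiently computable function of the observation graph that approximates the minimax error for a class containing both models, or for a class of higher rank?

The answer is no, unless P = NP. The starting point is that an additive matrix and a rank-1 matrix agree at $(k,l)$ when
$$a_k+b_l=c_kd_l. \tag{1}$$
This says that the point $(d_l,b_l)$ lies on the line $b=c_kd-a_k$. Within either model, identifiability is a question of connectivity. Across the two models, it is a question about configurations of points and lines, and these can encode arithmetic.

### 1.1 Additive or Rank-1 Matrices

Throughout, $B$ is a sufficiently large constant, which may depend on the rank $r$ when there is one.

**Definition 1.** A vector $x\in\mathbb R^n$ is *regular* if $x\in[1,B]^n$ and $|x_k-x_{k'}|\ge 1/(Bn)$ for $k\ne k'$. Let
$$\mathcal A=\{(a_k+b_l): a,b\text{ regular}\},\qquad \mathcal P=\{(c_kd_l): c,d\text{ regular}\}.$$
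Both classes are contained in
$$\mathcal F=\{(a_k+c_kb_l): a\in[0,B]^n,\ c\in[1,B]^n,\ b\text{ regular}\}.$$

Some separation is needed for the question to be meaningful. The additive matrix $1+\mathbf 1_{k=i}+\mathbf 1_{l=j}$ and the rank-1 matrix $(1+\mathbf 1_{k=i})(1+\mathbf 1_{l=j})$ agree everywhere except at the target. Regularity imposes the largest order of separation that a bounded vector can have. Our lower bounds thus do not rely on repeated rows, small factors or unknown signs.

**Panel Data in Levels or Logs.** The class $\mathcal A$ describes parallel trends in the mean outcomes, and $\mathcal P$ describes parallel trends in their logarithms. Their union describes an analyst who does not know which scale is correct. The class $\mathcal F$ lets each unit respond to a common trend with its own slope.

### 1.2 Rank-$r$ Matrices

The rank-1 upper bound in [1] assumes that all $1\times1$ minors are bounded away from zero. We use the corresponding condition in higher rank.

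**Definition 2.** For fixed $r\ge2$ and $n,m\ge r$, let $\mathcal M_r$ be the set of rank-$r$ matrices whose entries have absolute value at most $B$ and whose $r\times r$ minors all have absolute value at least $(nm)^{-B}$.

### 1.3 Summary of Contributions

1) The minimax error has no efficiently computable description, unless P = NP.

- For $\mathcal A\cup\mathcal P$, for $\mathcal F$ and for each $\mathcal M_r$, it is NP-hard to distinguish error at most $(nm)^C\sigma^2$ from error at least $1/2$ (Theorem 1).
- At unit noise, the error over $\mathcal A\cup\mathcal P$ always lies between the orders $1/m$ and $1$. Distinguishing these extremes is NP-hard, even when each model separately has error of order $1/m$ (Theorem 2).

2) We determine all possible small-noise rates (Theorem 3). On a connected pattern, $\mathcal A$ and $\mathcal P$ each have rate $\sigma^2$. For their union and for $\mathcal M_r$, every rate $\sigma^{2\alpha}$ with rational $\alpha\in[0,1]$ occurs, and no other rate does.

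3) The failure also occurs on a natural pattern. For the staggered exposure example of [1], at unit noise, the error over $\mathcal A\cup\mathcal P$ has order
$$G/N+\exp\big(-\Theta(N^3/G^8)\big)$$
(Theorem 4). Consistency is proved in [1] for additive matrices when $G=o(N^{1/2})$. In the range $N^{3/8}\lesssim G\ll N^{1/2}$, no estimator can keep that guarantee while also being consistent for rank-1 matrices.

**Notation.** The letter $C$ denotes a positive constant that depends only on $B$ and $r$ and may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants unless stated otherwise. The height of a rational number is the larger of the absolute values of its reduced numerator and denominator.

## 2 Related Literature

**Entry-Specific Error and Graph Structure.** Before [1], Király and Theran [2] obtained entrywise variance bounds for rank-1 matrices under multiplicative noise. Completability from a fixed pattern has been studied through rigidity theory and algebraic matroids [3, 4]. Those works give efficient randomized tests for *generic* matrices. Such tests do not determine the minimax error, which is a supremum over the whole class.

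**Computational Hardness.** The hardness results for matrix completion in [5, 6] take the observed *values* as input and ask for a completion. Our input is the pattern alone, and the question is how much information it carries. The closest analogue we know is the hardness of certifying recovery conditions in compressed sensing [7], where the input is a numerical design matrix. We know of no earlier hardness result for the minimax error of a matrix entry.

**Incidence Geometry.** Comparing sums with products through incidences is an idea of Elekes [8]. Encoding arithmetic by incidences goes back to von Staudt, and underlies the universality and hardness theorems of Mnëv [9] and Shor [10]. Nonreduced configuration spaces, which lie behind our fractional exponents, appear in [11]; see also [12]. Our gadget is the classical complete quadrangle [13], and our flat vectors are approximate liftings in the sense of scene analysis [14]. What we add is a construction with bounded, separated coordinates that is stable up to polynomial factors. The stability must hold even for nearly collinear configurations, because a collinear one is always available and cannot be excluded.

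**Unknown Functional Form.** The dependence of parallel trends on the outcome scale is studied in [15]. Tukey [16] introduced the classical test of additivity, and $\mathcal F$ is a version of Mandel's model [17]. The test in Section 4 is a variant of Tukey's. We also use the modulus of continuity of Donoho and Liu [18] and standard mixture lower bounds [19].

## 3 Entry-Specific Error under Arbitrary Patterns

For a compact class $\mathcal M$, define
$$\omega(\delta)=\max\Big\{|M_{ij}-M'_{ij}|: M,M'\in\mathcal M,\ \sum_{(k,l)\in\Omega}(M_{kl}-M'_{kl})^2\le\delta^2\Big\}.$$
The following standard bounds reduce our task to the study of $\omega$. All lemmas are proved in Appendix A.

**Lemma 1.** With $Z=(Z_{kl})_{(k,l)\in\Omega}$, we have $\omega(\sigma)^2/8\le\operatorname{Err}(\mathcal M)\le\mathbb E\,\omega(2\sigma\|Z\|_2)^2$.

### 3.1 Pattern Construction

For vectors $v_l\in\mathbb R^2$, write $[l\,l']=\det(v_l,v_{l'})$. A *system* consists of a finite set $X$ of labels and a list of constraints. A constraint
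$$\gamma=(x_1,x_1';\,x_2,x_2';\,x_3,x_3')$$
consists of three mutually disjoint pairs of labels, where $x_s=x_s'$ is allowed. Pairwise independent vectors $(v_x)_{x\in X}$ *satisfy* $\gamma$ if the ratio
$$\rho_\gamma=\frac{[x_2x_1'][x_3x_2'][x_1x_3']}{[x_3x_1'][x_1x_2'][x_2x_3']}$$
equals $1$. This ratio is unchanged by a common invertible linear map and by rescaling individual vectors.

The *pattern of the system* has one column for each label, an apex column $o$, and three new columns $p_1,p_2,p_3$ for each constraint. It may also have padding columns. There is one row observing each of the following sets, which we call *supports*.

- The *base* consists of all labels and all padding columns.
- The *spoke* of a label $x$ consists of $o$, $x$, and every $p_s$ whose constraint has $x_s=x$.
- Each constraint has three *sides*: $\{p_2,p_3,x_1'\}$, $\{p_3,p_1,x_2'\}$ and $\{p_1,p_2,x_3'\}$, in this order.

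We may add padding rows that observe only $o$. The observation graph is connected.

For $\mathcal M_r$ we use the *$r$-fold pattern*. It has $r$ rows for each support, and an additional set $W$ of $r-2$ fully observed columns.

Suppose that every column $l\notin W$ carries a vector $v_l\in\mathbb R^2$. We call $\Lambda\ge2$ a *bound* for these vectors if it is at least the total number of labels and constraints, and
$$\|v_l\|\le\Lambda,\qquad |[l\,l']|\ge1/\Lambda\quad(l\ne l').$$
We write $O^*(\delta)$ for a quantity of absolute value at most $\Lambda^C\delta$. A vector $e$ indexed by the columns is *$\delta$-flat* on $S$ if some linear function $\ell$ satisfies $|e_l-\ell(v_l)|\le\delta$ for all $l\in S$.

The next lemma holds for any collection of supports.

**Lemma 2.** Suppose that $M,M'\in\mathcal F$ differ by at most $\delta$ at every entry of the pattern, or that $M,M'\in\mathcal M_r$ do so on the $r$-fold pattern. Then there are vectors $v_l$, with a bound $\Lambda\le(nm)^C$, such that every row of $M'-M$ is $O^*(\delta)$-flat on every support.

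Define the *defect* of $e$ on a triple $(l,l',l'')$ to be
$$e_l[l'\,l'']+e_{l'}[l''\,l]+e_{l''}[l\,l'].$$
Adding a linear function of $v$ to $e$ leaves the defect unchanged. In particular, the defect is $O^*(\delta)$ if $e$ is $\delta$-flat on the triple.

**Lemma 3.** Suppose that $|e_l|\le\delta$ on the base, and that $e$ is $\delta$-flat on all spokes and on the second and third sides of $\gamma$. Then its defect on the first side of $\gamma$ is
$$\kappa\,e_o(1-\rho_\gamma)+O^*(\delta),\qquad\text{where }\Lambda^{-C}\le|\kappa|\le\Lambda^C .$$

Thus, if $e$ is also flat on the first side, a violated constraint forces $e_o$ to be small. Conversely, a solution of the system gives two matrices that the pattern cannot distinguish.

**Lemma 4.** Consider a system with at most $\Lambda$ labels and constraints in total. Suppose it has a solution in which one label $\infty$ has $v_\infty=(1,0)$ and the others have $v_x=(t_x,1)$, for distinct nonnegative rationals $t_x$ of height at most $\Lambda$. There is an absolute constant $C_0$ such that, after padding to any $n,m\ge\Lambda^{C_0}$, there are $a,c\in[2,20]^n$ and $b,d\in[2,20]^m$ with the following properties.

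1. Equation (1) holds at every observed entry.
2. For the base row $k$, we have $a_k+b_o-c_kd_o=2$.
3. In each of the four vectors, a non-padding coordinate is at distance at least $\Lambda^{-C_0}$ from all other coordinates. Padding coordinates are $1/n$-separated in $a,c$ and $1/m$-separated in $b,d$.

These four vectors are regular, and they remain so under small perturbations. The last lemma transfers the pair to rank $r$.

**Lemma 5.** Let $a,c\in[2,20]^n$ and $b,d\in[2,20]^m$, where $n,m\ge r$ and each of $b,d$ is $1/m$-separated. Append $r-2$ zero columns to $(a_k+b_l)$ and to $(c_kd_l)$. There is one matrix $E$ whose addition puts both matrices in $\mathcal M_r$. The same $E$ works for all sufficiently small perturbations of $a,b,c,d$.

### 3.2 Arithmetic with Constraints

We use the labels $\infty,g_0,\dots,g_L,y_0,\dots,y_{L-1}$. Given vectors with bound $\Lambda$, assign to each label $x\ne\infty$ the number
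$$t_x=\frac{[x\,g_0][g_1\,\infty]}{[x\,\infty][g_1\,g_0]}.$$
Then $t_{g_0}=0$ and $t_{g_1}=1$. The numbers $t_x$ are bounded by $\Lambda^C$ and separated by $\Lambda^{-C}$. By invariance, we may compute $\rho_\gamma$ using $v_x=(t_x,1)$ and $v_\infty=(1,0)$. Writing $x$ for $t_x$, we obtain
$$\rho_{(\infty,\infty;x,x';y,y')}-1=\frac{(y+y')-(x+x')}{x-y'},$$
$$\rho_{(\infty,g;x,x';y,y')}-1=\frac{(y-g)(y'-g)-(x-g)(x'-g)}{(y-g)(x-y')}.$$
A constraint can therefore equate two sums or two products.

We always impose $2g_k=g_{k-1}+g_{k+1}$ for $0<k<L$, which forces $g_k=k$. We regard $u_k=y_k-k-\frac12$ as the content of *register* $k$. The following constraints are available.

| Constraint | Effect on the registers |
|---|---|
| $2y_k=g_k+g_{k+1}$ | $u_k=0$ |
| $(y_k-g_k)(g_{k+16}-g_k)=(g_{k+3}-g_k)^2$ | $u_k=1/16$ |
| $y_k+g_l=y_l+g_k$, with $k\neq l$ | $u_k=u_l$ |
| $y_k+y_{k+3}=y_{k+1}+y_{k+2}$ | $u_{k+3}=u_{k+1}+u_{k+2}-u_k$ |
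| $(y_k-g)(y_{k+2}-g)=(y_{k+1}-g)(y_{k+3}-g)$, with $g=g_{k+2}$ and $u_{k+1}$ set to $0$ | $u_{k+3}=3u_{k+2}-u_k-2u_ku_{k+2}$ |

By copying operands into fresh registers, we can implement any straight-line program with free inputs, the constants $0$ and $1/16$, the operations $u\pm u'$ and $2uu'$, and tests $u=0$. For the product, subtract the output of the last line from $3u_{k+2}-u_k$. Each operation uses a bounded number of registers. Unused registers are set to zero.

We need two facts about this encoding.

**(E1)** A run that passes all tests, with every register in $[-\frac14,\frac14]$, gives a solution of the system with distinct nonnegative $t_x$.

**(E2)** Suppose that all constraints hold up to $|\rho_\gamma-1|\le\eta$. Then every register relation holds up to $O^*(\eta)$.

Fact (E1) is immediate. For (E2), clearing denominators shows that each sum or product equation holds up to $O^*(\eta)$. Summing second differences gives $g_k=k+O^*(\eta)$, since $L\le\Lambda$. We then substitute into the table, using that all $t_x$ are $O^*(1)$.

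### 3.3 Theoretical Guarantees

#### 3.3.1 Hardness of Approximating the Minimax Error

**Theorem 1.** Let $\mathcal A\cup\mathcal P\subseteq\mathcal M\subseteq\mathcal F$, or let $\mathcal M=\mathcal M_r$ for a fixed $r\ge2$. Given a connected pattern and a target entry, it is NP-hard to distinguish between the following cases:

- $\operatorname{Err}(\mathcal M)\ge1/2$ for every $\sigma>0$;
- $\operatorname{Err}(\mathcal M)\le(nm)^C\sigma^2$ for every $\sigma>0$.

Taking $\sigma$ to be a small inverse power of $nm$ rules out approximation within any polynomial factor, unless P = NP. This applies to every polynomial-time combination of flows, cuts, resistances and eigenvalues.

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [20]. An instance is a list of triples of Boolean variables. It asks for an assignment that makes exactly one variable in each triple true.

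Take a program with an input $z$ for each variable. It tests
$$z-16z^2=0\quad\text{for each variable},\qquad z+z'+z''-\tfrac1{16}=0\quad\text{for each triple}.$$
On a satisfying assignment, encoded by $z\in\{0,1/16\}$, every register is a multiple of $1/128$ in $[-\frac14,\frac14]$. The heights in (E1) are then $O(L)$.

Form the pattern of this system, padded to the polynomial size required by Lemma 4. For $\mathcal M_r$, use its $r$-fold version. The target row $i$ is a base row, and the target column is $o$.

Suppose the instance is satisfiable. Lemma 4 gives a matrix in $\mathcal A$ and a matrix in $\mathcal P$ that agree on the pattern and differ by $2$ at the target. For $\mathcal M_r$, repeat the row of each support $r$ times and apply Lemma 5. In either case $\omega(0)\ge2$, so the error is at least $1/2$ by Lemma 1.

Suppose the instance is unsatisfiable. We claim that any vectors with bound $\Lambda$ satisfy
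$$\eta:=\max_\gamma|\rho_\gamma-1|\ge\Lambda^{-C}. \tag{2}$$
Each test is computed from the inputs in a bounded number of steps. By (E2), all tests therefore hold up to some $\varepsilon=O^*(\eta)$. The inequality $|z-16z^2|\le\varepsilon$ puts $z$ within $2\varepsilon$ of $\{0,1/16\}$. If $7\varepsilon<1/16$, rounding the inputs gives a satisfying assignment. This proves (2).

Now let $M,M'$ belong to $\mathcal F$, or both to $\mathcal M_r$, and differ by at most $\delta$ on the pattern. Let $e$ be row $i$ of $M'-M$. It is at most $\delta$ in absolute value on the base. By Lemma 2, it is $O^*(\delta)$-flat on every support. Apply Lemma 3 to a constraint attaining the maximum in (2). This gives $|e_o|\le(nm)^C\delta$. Hence $\omega(\delta)\le(nm)^C\delta$, and Lemma 1 completes the proof. ∎

#### 3.3.2 The Largest Possible Gap at Unit Noise

The hardness does not require small noise. For panels with polynomially more rows than columns, it covers the whole range of possible errors at $\sigma=1$.

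**Theorem 2.** Let $\mathcal A\cup\mathcal P\subseteq\mathcal M\subseteq\mathcal F$ and $\sigma=1$. Every pattern satisfies $1/m\lesssim\operatorname{Err}(\mathcal M)\lesssim1$. It is NP-hard to distinguish $\operatorname{Err}(\mathcal M)\ge1/2$ from $\operatorname{Err}(\mathcal M)\le C/m$. This holds even among patterns on which $\operatorname{Err}(\mathcal A)$ and $\operatorname{Err}(\mathcal P)$ are at most $C/m$, and on which at least $m/2$ edge-disjoint paths of length five join the target row to the target column.

*Proof.* The general upper bound holds because the entries are bounded. For the lower bound, take a matrix in $\mathcal A$ with $a_i=3$ and all other $a_k\in[1,2]$. Increase $a_i$ by $m^{-1/2}$ and apply Lemma 1.

For hardness, start with the system from Theorem 1. Let $\Omega_0$ be its pattern without padding rows and with $m\ge\Lambda^{C_0}$ columns, at least half of which are padding. It has at most $m$ rows.

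Put $Q=m^{C_1}$ for a large integer constant $C_1$. Replace each row by $Q$ copies, add one more base row $i$, and pad to $n=Q^2$ rows. The target is $(i,o)$. Each padding column gives a path through row $i$, that column, a base row, a fixed label, a row of its spoke, and $o$. Using different copies of the rows makes these paths edge-disjoint.

Suppose the instance is satisfiable, and take the coordinates from Lemma 4. Add $s/n$ to both coordinates $a_k,c_k$ of the $s$-th copy of each row, and leave row $i$ unchanged. The resulting vectors are regular. Equation (1) now fails by at most $20/Q$ on at most $Qm^2$ observed entries. The sum of squared differences is at most $400m^2/Q\le1$. Thus $\omega(1)\ge2$, and the error is at least $1/2$.

Suppose the instance is unsatisfiable and $M\in\mathcal F$. Averaging the $Q$ copies of each row gives a matrix in $\mathcal F$, observed on $\Omega_0$ at noise level $Q^{-1/2}$. Let $w$ be its base row, and let $\hat w$ be the base row of a least squares fit over $\mathcal F$. Write $S$ for the base. The stability bound in the proof of Theorem 1 gives
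$$\mathbb E\max_{l\in S\cup\{o\}}(\hat w_l-w_l)^2\le m^C/Q\le1/m, \tag{3}$$
where $C$ does not depend on $C_1$.

Row $i$ of $M$ equals $\mu+\nu w$ for some scalars $\mu$ and $0<\nu\le B$. Regress its observations on $(1,\hat w_l)_{l\in S}$ and predict at $\hat w_o$. The prediction is $\sum_{l\in S}f_lY_{il}$, where
$$\sum_l f_l=1,\qquad\sum_l f_l\hat w_l=\hat w_o,\qquad \|f\|_2^2\lesssim1/m.$$
The last bound holds because $\hat w$ is bounded and $1/(Bm)$-separated, and $|S|\ge m/2$. It implies $\|f\|_1\lesssim1$. The prediction error is
$$\nu\sum_l f_l(w_l-\hat w_l)+\nu(\hat w_o-w_o)+\sum_l f_lZ_{il}.$$
Since $f$ is independent of the noise in row $i$, its mean square is $O(1/m)$ by (3).

For $\mathcal A$ or $\mathcal P$ alone, fit over the subclass of $\mathcal F$ with $c\equiv1$ or $a\equiv0$, respectively. A path of length three from the base row to $o$ expresses $w_o$ as a Lipschitz function of three observed means. Thus (3) holds for every instance, and the same estimator has error $O(1/m)$. ∎

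#### 3.3.3 All Possible Rates

In this subsection the pattern is fixed, and implicit constants may depend on it.

**Theorem 3.** Let $\mathcal M$ be $\mathcal A\cup\mathcal P$, $\mathcal F$ or $\mathcal M_r$. For every pattern and target, there is a rational $\alpha\in[0,1]$ such that
$$\operatorname{Err}(\mathcal M)\asymp\sigma^{2\alpha}\qquad\text{as }\sigma\to0 .$$
Conversely, every rational $\alpha=q_1/q_2\in[0,1]$ occurs for a connected pattern whose size is polynomial in $1+\log q_2$.

*Proof.* The class is semialgebraic, so $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0$ to a constant times a rational power [21].

Scaling a matrix that satisfies the inequalities of the class strictly shows that $\omega(\delta)\gtrsim\delta$ for small $\delta$. For $\mathcal M_r$, one can use the Vandermonde product $M_{kl}=\sum_{s=0}^{r-1}(kl/(nm))^s$. Since $\omega$ is also bounded, $\omega(\delta)\asymp\min(1,\delta^\alpha)$ for a rational $\alpha\in[0,1]$. Lemma 1 gives the first assertion.

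The exponent $0$ occurs in Theorem 1. For $1\le q_1\le q_2$, take a program with one input $z$ and the two tests
$$2^{q_1-1}z^{q_1}=0,\qquad 2^{q_2-1}z^{q_2}=0.$$
Repeated squaring uses $O(1+\log q_2)$ registers. Let $\gamma_1,\gamma_2$ be the two test constraints. Pad the pattern as in Lemma 4, and remove the column $x_1'$ from the first side $\{p_2,p_3,x_1'\}$ of $\gamma_1$. The target row $i$ is a row of this side, and the target column is $j=x_1'$.

*Upper bound.* Let $M,M'$ differ by at most $\delta\le1$ on the pattern, and let $e'$ be row $i$ of $M'-M$. By Lemma 2, we can subtract a linear function of $v$ to obtain a bounded vector $e$ that is $O(\delta)$ on the base and $O(\delta)$-flat on all remaining supports.

Let $\eta=\max_{\gamma\ne\gamma_1}|\rho_\gamma-1|$, which is bounded. Lemma 3 gives $|e_o|\eta\lesssim\delta$. Applying (E2) to the system without $\gamma_1$ gives
$$|z|^{q_2}\lesssim\eta,\qquad |1-\rho_{\gamma_1}|\lesssim|z|^{q_1}+\eta\lesssim\eta^\alpha.$$
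By Lemma 3 again, the defect of $e$ on $(p_2,p_3,j)$ is at most a constant times
$$|e_o|\eta^\alpha+\delta=|e_o|^{1-\alpha}(|e_o|\eta)^\alpha+\delta\lesssim\delta^\alpha .$$
The vector $e'$ has the same defect, and $|e'_{p_2}|,|e'_{p_3}|\le\delta$. Hence $|e'_j|\lesssim\delta^\alpha$.

*Lower bound.* At $z=0$ all registers vanish and both tests pass, so Lemma 4 applies to the full system. Now run the program on a small $z$. Repeat the construction in Appendix A.4 with the same parameters $\tau$ and the same padding. All coordinates are continuous in $z$, so the four vectors remain regular.

Every constraint other than $\gamma_1,\gamma_2$ still holds exactly, while $|1-\rho_{\gamma_s}|\asymp|z|^{q_s}$ for $s=1,2$. Equation (1) therefore holds on the original supports, except at the column $x_1'$ of the first sides of these two constraints. By (8), the discrepancies there have orders $|z|^{q_1}$ and $|z|^{q_2}$, respectively. Only the second is observed, and the first is at the target. Thus $\omega(\delta)\gtrsim\delta^{q_1/q_2}$. Lemma 5 transfers this pair to $\mathcal M_r$. ∎

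**Remark.** The Szemerédi–Trotter theorem [22] bounds the incidences between $m$ distinct points and $n$ distinct lines by $C((nm)^{2/3}+n+m)$. If $\Omega$ has more entries than this, the restrictions of $\mathcal A$ and $\mathcal P$ to $\Omega$ are disjoint compact sets. Every connected target then has $\alpha=1$ for the union. At unit noise, however, the next section gives constant error on a pattern with $n=m=N$ and order $N^{13/8}$ entries.

## 4 Entry-Specific Error under Staggered Exposure

We turn to the example in [1, Section 3.4.3]. Let $n=m=N=GH$, where $G\ge2$ and $H$ is even. Divide the rows into consecutive groups $I_1,\dots,I_G$ and the columns into consecutive groups $J_1,\dots,J_G$, all of size $H$. With $J_{G+1}=\emptyset$, the pattern is
$$\Omega=\bigcup_{g=1}^G I_g\times(J_g\cup J_{g+1}).$$
The target is $(1,N)$, and $\sigma=1$.

### 4.1 Circulation Test

We choose between the models using weights whose row and column sums are zero. In the language of flows, these weights form a circulation, and they annihilate every additive matrix.

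First create three independent copies of the data, each with noise variance $3$. To do so, put $Y^{(s)}=Y+\sqrt3(Z^{(s)}-\bar Z)$, where $Z^{(1)},Z^{(2)},Z^{(3)}$ are fresh standard Gaussian arrays with average $\bar Z$. Let $\varepsilon=1/(100B)$. For each $g<G$, construct two contrasts.

**Column contrast.** Let $\hat d^g$ be the vector of column means of $Y^{(1)}$ on $I_g\times(J_g\cup J_{g+1})$. Choose $\psi^g$ to maximize $\langle\psi,\hat d^g\rangle-\operatorname{pen}(\psi)$ among the following candidates:

- the zero vector, with penalty $0$;
- the vectors $\pm(\mathbf 1_{J_{g+1}}-\mathbf 1_{J_g})$, with penalty $2\varepsilon H/G$;
- the zero-sum sign vectors on $J_g$, with penalty $\varepsilon H$.

The best candidate of the last type is found by sorting.

**Row contrast.** Take the row means of $Y^{(2)}$ on $I_g\times J_g$. Center this vector and normalize it to Euclidean length one. Call the result $\phi^g$.

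The test statistic is
$$T=\sum_{g<G}(\phi^g)^\top Y^{(3)}\psi^g.$$
We select $\mathcal P$ if $T>\kappa_0H\min(1,H/G^2)$, where $\kappa_0>0$ is a small constant depending on $B$. Otherwise we select $\mathcal A$.

### 4.2 Theoretical Guarantees

**Theorem 4.** For the staggered exposure pattern,
$$\max\{\operatorname{Err}(\mathcal A),\operatorname{Err}(\mathcal P)\}\lesssim\frac GN+\frac{G^3}{N^2},$$
whereas
$$\frac GN+\exp\Big(-\frac{CN^3}{G^8}\Big)\ \lesssim\ \operatorname{Err}(\mathcal A\cup\mathcal P)\ \lesssim\ \frac GN+\exp\Big(-\frac{N^3}{CG^8}\Big).$$
In particular, $\operatorname{Err}(\mathcal A\cup\mathcal P)\to0$ if and only if $G=o(N^{3/8})$. The upper bounds are attained in polynomial time.

*Proof of the bound for a known model.* Let $\bar Y_{g,h}$ be the mean on $I_g\times J_h$. Let $\bar Y_{\rm row}$ be the mean of row $1$ on $J_1$, and $\bar Y_{\rm col}$ the mean of column $N$ on $I_G$. Under $\mathcal A$, the flow estimator
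$$\bar Y_{\rm row}+\bar Y_{\rm col}+\sum_{g<G}\bar Y_{g,g+1}-\sum_{g\le G}\bar Y_{g,g}$$
is unbiased. Its variance is $O(V)$, where $V=1/H+G/H^2=G/N+G^3/N^2$.

Under $\mathcal P$, replace each mean $y$ by $\log\max(y,1/2)$. Without noise, the sum telescopes to $\log M_{1N}$. For $\mu\ge1$ we have
$$\big|\log\max(y,1/2)-\log\mu-(y-\mu)/\mu\big|\le6(y-\mu)^2.$$
The linear terms have total variance $O(V)$, and the remainders have total $L^2$ norm $O(V)$. Clip the sum to $[0,2\log B]$ and exponentiate. The resulting error is $O(\min(1,V+V^2))=O(V)$. ∎

*Proof of the upper bound for the union.* We may assume $G\le N^{3/8}$, since otherwise the bound is of constant order. Then $H\ge N^{5/8}$, $H/G\ge N^{1/4}$ and $V\le2G/N$.

Given the contrasts, $T$ is Gaussian with variance at most $6N$. Under $\mathcal A$ its mean is zero. Suppose instead that $M=(c_kd_l)\in\mathcal P$, and write $\bar c_g,\bar d_g$ for the group means. The conditional mean of $T$ is
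$$\sum_{g<G}\langle\phi^g,c\rangle\beta_g,\qquad\text{where }\beta_g=\langle\psi^g,d\rangle.$$

Except with probability $CN\exp(-\sqrt N/C)$, every coordinate of every $\hat d^g$ is within $\varepsilon$ of its mean, and every block mean of $Y^{(1)}$ is within $\varepsilon/G$ of its mean. On this event, each candidate satisfies $|\langle\psi,\hat d^g-\bar c_gd\rangle|\le\operatorname{pen}(\psi)$. Since $1\le\bar c_g\le B$, the choice of $\psi^g$ gives
$$\beta_g\ge0,\qquad B\beta_g\ge|\langle\psi,d\rangle|-2\operatorname{pen}(\psi)\quad\text{for every candidate }\psi.$$

We claim that
$$\sum_{g<G}\beta_g\ge\varepsilon H/B. \tag{4}$$
Suppose not. The second type of candidate gives $\sum_{g<G}|\bar d_{g+1}-\bar d_g|\le5\varepsilon$. The third type shows that, on each $J_g$ with $g<G$, the mean absolute deviation of $d$ from its median is at most $3\varepsilon$. The average of $|d_l-\bar d_1|$ over these groups is therefore at most $11\varepsilon$.

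These groups contain $K\ge N/2$ numbers that are $1/(BN)$-separated. Pairing the $s$-th smallest with the $(s+K/2)$-th smallest shows that their average distance from any point is at least $K/(4BN)\ge1/(8B)$. This exceeds $11\varepsilon$, which proves (4).

For the row contrast, let $\tilde c$ be the centered restriction of $c$ to $I_g$. Separation gives $\|\tilde c\|^2\gtrsim H^3/N^2=H/G^2$. The vector $\phi^g$ is the normalization of $\bar d_g\tilde c+\zeta$, where $\zeta$ is obtained by centering independent $\mathcal N(0,3/H)$ variables.

Except with probability $CN\exp(-\sqrt N/C)$, every group has $\|\zeta\|\le3$ and $\langle\zeta,\tilde c\rangle\ge-\|\tilde c\|^2/2$. On this event,
$$\langle\phi^g,c\rangle\ge\frac{\|\tilde c\|^2/2}{B\|\tilde c\|+3}\gtrsim\min(1,H/G^2).$$
Together with (4), this makes the conditional mean of $T$ at least twice the threshold, provided $\kappa_0$ is small enough. Moreover,
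$$\frac{H^2\min(1,H/G^2)^2}{N}=\min\Big(\frac N{G^2},\frac{N^3}{G^8}\Big),\qquad \frac N{G^2}\ge N^{1/4}.$$
The test therefore errs with probability at most $\exp(-N^3/(CG^8))+C/N$. Use the estimator for the selected model, clipped to $[1,B^2]$. Its error is $O(V)$ plus a constant times this probability. ∎

*Proof of the lower bound for the union.* Row $1$ has $2H$ observations. Shifting $a_1$ by $(2H)^{-1/2}$, as in Theorem 2, gives the term $G/N$. This also dominates the exponential term when $G$ is bounded, so we may assume that $G$ is large.

*Two priors.* Put $x_g=2+g/G$. Divide every row group and every column group into pairs. Give the $s$-th pair $\pi$ of a group the offsets $\epsilon_\pi s/(2N)$ and $-\epsilon_\pi s/(2N)$, where the $\epsilon_\pi$ are independent uniform signs. Denote the row offsets by $\xi_k$ and the column offsets by $\zeta_l$. They sum to zero in each group and have absolute value at most $1/(4G)$.

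Let $\bar x_g$ be the average of $x_h$ over the column groups observed by $I_g$. Let $\underline x_h$ be the average of $x_g$ over the row groups that observe $J_h$. For $k\in I_g$ and $l\in J_h$, define
$$M'_{kl}=(x_g+\xi_k)(x_h+\zeta_l),$$
$$M_{kl}=\Big(\tfrac12x_g\big(x_g+\tfrac1G\big)+\bar x_g\xi_k\Big)+\Big(\tfrac12x_h\big(x_h-\tfrac1G\big)+\underline x_h\zeta_l\Big).$$
All four factors lie in $[1,6]$. Their coordinates are $1/(2N)$-separated within groups and $1/(2G)$-separated between groups. Hence $M\in\mathcal A$ and $M'\in\mathcal P$.

Uniformly in the signs, $M_{1N}=13/2+O(1/G)$ and $M'_{1N}=6+O(1/G)$. The two ranges of target values are thus at distance at least $1/4$. Let $P_0$ and $P_1$ be the laws of the data under the additive and rank-1 priors, respectively.

*An orthogonal decomposition.* Direct expansion gives
$$M'_{kl}-M_{kl}=-\tfrac12(x_h-x_g)\big(x_h-x_g-\tfrac1G\big)+D_{kl},$$
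where
$$D_{kl}=\xi_k(x_h-\bar x_g)+(x_g-\underline x_h)\zeta_l+\xi_k\zeta_l .$$
The first term of the difference vanishes on $\Omega$. On $\Omega$, the array $D=D(\epsilon)$ has zero row and column sums.

Write $Y=Y_\parallel+Y_\perp$, where $Y_\parallel$ is the orthogonal projection onto the additive arrays in $\mathbb R^\Omega$. The pair $(\epsilon,Y_\parallel)$ has the same law under both priors. Given this pair, $Y_\perp$ is Gaussian with identity covariance on the orthogonal complement. Its mean is $0$ under the first prior and $D(\epsilon)$ under the second. Integrating the squared likelihood ratio over $Y_\perp$ yields
$$1+\chi^2(P_1\|P_0)=\mathbb E\exp F,\qquad F=\langle D(\epsilon),D(\epsilon')\rangle, \tag{5}$$
where $\epsilon,\epsilon'$ are conditionally independent draws from the posterior given $Y_\parallel$.

*The posterior.* On $\Omega$, we can write $M=M^0+\sum_\pi\epsilon_\pi W_\pi$ with $M^0$ deterministic. The arrays $W_\pi$ are mutually orthogonal. Indeed, two pairs of the same kind have disjoint supports, while a row-pair array has zero column sums and a column-pair array is constant along columns. Their norms $w_\pi$ satisfy $w_\pi^2\le3H/G^2$.

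It follows that the products $\tau_\pi=\epsilon_\pi\epsilon'_\pi$ are independent. With $Z_0$ standard Gaussian,
$$0\le\mathbb E\tau_\pi=\mathbb E\tanh^2(w_\pi^2+w_\pi Z_0)\le\min(1,w_\pi^4+w_\pi^2)\le6H/G^2.$$

*The exponential moment.* Within each block, the three terms of $D$ lie in three fixed orthogonal subspaces. Write $\tau_k$ and $\tau_l$ for the variables of the pairs containing row $k$ and column $l$. Then
$$F=\sum_{(k,l)\in\Omega}\Big(\xi_k^2(x_h-\bar x_g)^2\tau_k+(x_g-\underline x_h)^2\zeta_l^2\tau_l+\xi_k^2\zeta_l^2\tau_k\tau_l\Big).$$
Every coefficient lies in $[0,G^{-4}]$, and $|\Omega|\le2NH$. Therefore
$$\mathbb EF\le36NH^2/G^6=36N^3/G^8.$$
Changing one of the $N$ variables $\tau_\pi$ changes $F$ by at most $16H/G^4$. The bounded differences inequality for moment generating functions gives
$$\mathbb E\exp(F-\mathbb EF)\le\exp(32NH^2/G^8)\le\exp(8N^3/G^8).$$
By (5), $1+\chi^2(P_1\|P_0)\le\exp(44N^3/G^8)$. The Bretagnolle–Huber inequality [19] implies
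$$\int\min(dP_0,dP_1)\ge\frac1{2(1+\chi^2(P_1\|P_0))}.$$
Le Cam's inequality (6) now gives the exponential term. ∎

## 5 Conclusion

The flow descriptions in [1] depend on knowing which of the two models holds. Without that knowledge, or in any fixed higher rank, the observation pattern can encode polynomial equations. The minimax error is then NP-hard to approximate and can have any rational exponent. On staggered exposure, the cost of not knowing the model appears at the sharp scale $G\asymp N^{3/8}$.

Our hardness results concern evaluating the worst-case error. They do not show that a near-optimal estimator is hard to compute, and they allow simple descriptions for generic matrices or for special patterns. They also do not close the gap between the bounds of [1] for the rank-1 class alone.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose two priors on $\mathcal M$ place the target in intervals at distance $\Delta$, and induce data laws $P_0,P_1$. The squared distances from any estimate to the two intervals sum to at least $\Delta^2/2$. Averaging the two risks gives Le Cam's inequality,
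$$\operatorname{Err}(\mathcal M)\ge\frac{\Delta^2}4\int\min(dP_0,dP_1). \tag{6}$$
For a pair attaining $\omega(\sigma)$, the Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality the integral is at least $1/2$, which proves the lower bound.

For the upper bound, a least squares fit over $\mathcal M$ is within $2\sigma\|Z\|_2$ of the true matrix in Euclidean norm on $\Omega$. ∎

### A.2 Proof of Lemma 2

For $M=(a_k+c_kb_l)\in\mathcal F$, take $v_l=(b_l,1)$. Constant vectors and all rows of $M$ are linear functions of $v$.

Fix a row $k$, and let row $h$ observe the support $S$. Since $M'\in\mathcal F$, we have $M'_{k\cdot}=\mu+\nu M'_{h\cdot}$ with $0<\nu\le B$. On $S$, row $k$ of $M'-M$ is therefore within $B\delta$ of $\mu+\nu M_{h\cdot}-M_{k\cdot}$, which is linear in $v$.

For $\mathcal M_r$, take $\Lambda=(nm)^C$ with $C$ large. Let $V_l\in\mathbb R^r$ consist of the first $r$ entries of column $l$ of $M$. Every row of $M$ is a linear function of $V$.

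By Cramer's rule, row $k$ of $M'$ is a combination of the $r$ rows of $M'$ that observe $S$, with coefficients $O^*(1)$. Thus row $k$ of $M'-M$, which we call $e$, satisfies
$$e_l=\ell(V_l)+O^*(\delta),\qquad l\in S\cup W,$$
for some linear function $\ell$. Since $W$ is fully observed, $\ell(V_w)=O^*(\delta)$ for $w\in W$.

The volume spanned by $(V_w)_{w\in W}$ lies between $(nm)^{-C}$ and $C$. Let $v_l$ be the projection of $V_l$ onto the two-dimensional orthogonal complement of these vectors. Then $V_l-v_l$ is a combination of the $V_w$ with coefficients $O^*(1)$. Hence $e_l=\ell(v_l)+O^*(\delta)$ on $S$.

Finally, $|[l\,l']|$ is the absolute value of an $r\times r$ minor of $M$, divided by that volume. It is therefore at least $1/\Lambda$. ∎

### A.3 Proof of Lemma 3

Write $v_{p_s}=\beta_s(v_o+\lambda_sv_{x_s})$. By Cramer's rule,
$$\beta_s=[p_sx_s]/[o\,x_s],\qquad \beta_s\lambda_s=[o\,p_s]/[o\,x_s].$$
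Thus $|\beta_s|$ and $|\lambda_s|$ lie between $\Lambda^{-C}$ and $\Lambda^C$. Flatness on the spoke and smallness on the base give $e_{p_s}=\beta_se_o+O^*(\delta)$.

Read indices cyclically, and put
$$\theta_s=\frac{\lambda_{s+1}[x_{s+1}x_s']}{\lambda_{s+2}[x_{s+2}x_s']},\qquad \kappa_s=\beta_{s+1}\beta_{s+2}\lambda_{s+2}[x_{s+2}x_s'].$$
The defect on side $s$ is
$$e_{p_{s+1}}[p_{s+2}x_s']-e_{p_{s+2}}[p_{s+1}x_s']+O^*(\delta)=\kappa_se_o(1-\theta_s)+O^*(\delta), \tag{7}$$
because the terms containing $[o\,x_s']$ cancel.

Flatness on the second and third sides gives $e_o(1-\theta_s)=O^*(\delta)$ for $s=2,3$. Since $\theta_1\theta_2\theta_3=\rho_\gamma$,
$$e_o(\theta_1-\rho_\gamma)=\theta_1e_o\big((1-\theta_2)+\theta_2(1-\theta_3)\big)=O^*(\delta).$$
Substituting into (7) with $s=1$ proves the lemma. ∎

### A.4 Proof of Lemma 4

We assign a point $P_l=(d_l,b_l)$ to each column and a line $b=c_kd-a_k$ to each row. Brackets are computed from the vectors $(d_l,1)$.

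*Base and spokes.* Give the base the line $b=2d-4$. Place each label on it at $d_x=3+1/(1+t_x)$, with $d_\infty=3$. This is a projective change of coordinate, so it preserves every $\rho_\gamma$.

Put $P_o=(6,10)$. The spoke of $x$ is the line through $P_o$ and $P_x$. It has
$$c=2+\frac2{6-d_x}\in[8/3,3],\qquad a=6c-10\in[6,8].$$
The coordinates assigned so far are distinct within each of $a,b,c,d$. The height above the base line, $e_l=b_l-2d_l+4$, equals $2$ at $o$. This is property 2.

*One constraint.* For a small $\tau>0$, put
$$(\lambda_1,\lambda_2,\lambda_3)=\tau\Big(1,\frac{[x_1x_3']}{[x_2x_3']},\frac{[x_1x_2']}{[x_3x_2']}\Big),\qquad P_{p_s}=\frac{P_o+\lambda_sP_{x_s}}{1+\lambda_s}.$$
These three points lie on different spokes and differ from $P_o$, so they are distinct. Assign to each side the line through its two points $P_{p_s}$.

The vector $e$ vanishes on the base and is linear on the spokes, so (7) holds without an error term. Here $\theta_2=\theta_3=1$ and $\theta_1=\rho_\gamma$. A defect of $e$ vanishes exactly when the three points are collinear. Hence all three sides contain their labels when $\rho_\gamma=1$.

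Even when $\rho_\gamma\ne1$, the second and third sides contain their labels. If the first side is nonvertical and $k$ is its row, then $l\mapsto a_k+b_l-c_kd_l$ differs from $e$ by a linear function and vanishes at $p_2,p_3$. Comparing defects gives
$$a_k+b_{x_1'}-c_kd_{x_1'}=\frac{2\kappa_1(1-\rho_\gamma)}{[p_2p_3]}. \tag{8}$$

*Separation.* Return to the case $\rho_\gamma=1$. For $\tau\le\Lambda^{-C}$, the three new points are within $0.01$ of $P_o$. Each side then has $c\in[2.6,3.1]$ and $a\in[5,9]$.

The three points have distinct $d$-coordinates and distinct $b$-coordinates, since they are joined by lines of finite positive slope. The three sides meet the base at different points, so they are distinct. Any two of them meet at a point with $d\ne0$, so they differ in both $c$ and $a$.

Each new coordinate is a nonconstant rational function of $\tau$ of bounded degree. Indeed, $P_{p_s}$ moves along a spoke, and each side rotates about its label. Only $O(\Lambda)$ values of $\tau$ therefore cause a coincidence with an earlier coordinate. Treat the constraints in turn, choosing each $\tau$ as the reciprocal of a polynomially bounded integer that avoids these values.

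Every coordinate is a rational expression of bounded size in numbers of polynomial height. Distinct coordinates thus differ by at least $\Lambda^{-C_0}$, for an absolute constant $C_0$.

*Padding.* Place the padding columns on the base line, with $d$ equally spaced in $[8,9]$ and hence $b\in[12,14]$. Give the padding rows lines through $P_o$, with $c$ equally spaced in $[4,5]$ and hence $a\in[14,20]$. These ranges are bounded away from the corresponding earlier coordinates. Properties 1 and 3 follow. ∎

### A.5 Proof of Lemma 5

Choose $\mu_k\in[0,1]$ and $f_k,h_l\in[0,1]^{r-2}$ independently and uniformly. Set $E_{kl}=\mu_k+\langle f_k,h_l\rangle$ on the original columns and $E_{kw}=f_{kw}$ on the appended columns.

The two resulting matrices have row factors $(\mu_k+a_k,1,f_k)$ and $(\mu_k,c_k,f_k)$, respectively. Their original columns have factors $(1,b_l,h_l)$ and $(1,d_l,h_l)$. The appended columns have the last $r-2$ standard basis vectors as factors.

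Each $r\times r$ minor of one of these four factor matrices is a multi-affine polynomial in the random variables, of degree $D\le r-1$. It has a top-degree coefficient of absolute value at least $1/m$. For a row factor, this coefficient is $\pm1$ or $\pm c_k$. For a column factor, at least two of the chosen columns are original, and it is a difference of two coordinates of $b$ or of $d$.

Such a polynomial has absolute value below $\varepsilon^D/m$ with probability at most $2D\varepsilon$. To see this, write it as $xQ+Q'$, where $x$ occurs in the chosen monomial. Given the other variables, $|xQ+Q'|<\varepsilon|Q|$ has probability at most $2\varepsilon$. Now apply induction to $Q$.

There are at most $2n^r+2m^r$ minors. A union bound gives a choice for which all of them have absolute value at least $(nm)^{-C(r)}$, where $C(r)$ does not depend on $B$.

Each $r\times r$ minor of either resulting matrix is a product of two such minors. Their entries are at most $401+r$. For large $B$, both matrices therefore satisfy the inequalities defining $\mathcal M_r$ strictly. Small perturbations of $a,b,c,d$ preserve both the factorizations and these inequalities. ∎
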